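# TRIMMED HIERARCHICAL ACTIVE CORRECTION: THE MINIMAX PARAMETER GAP UNDER ARBITRARY ROUTING PROPENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid annotation pipelines send some machine labels to imperfect reviewers and fewer to experts, and then correct the training loss by inverse propensities. For hierarchical active correction (HAC), the known bound on the distance to the fully expert-supervised model diverges as a propensity tends to zero. We show that this loss is avoidable. From the same annotations, and under the same convexity hypothesis, a **trimmed** estimator (**T-HAC**) removes the inverse-propensity range term. It also replaces the routing variance by the variance that would remain after $O(\log(1/\eta))$ extra expert queries placed with hindsight, where $\eta$ is the failure probability. For every routing design and every nonincreasing profile of bounds on the label errors, we prove a matching lower bound, up to universal constants and the effect of one label. We also show that, with twice the budget, independent routing followed by T-HAC matches every adaptive annotation policy up to constants. The results allow rollback and any number of review stages.

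## 1 INTRODUCTION

Expert labels are scarce, so annotation systems combine them with cheaper machine and crowd labels. Active M-estimation turns such a mixture into an unbiased training loss (Zrnic & Candès, 2024; Lin et al., 2025). Anonymous (2026) extends it to a machine–human–expert hierarchy. Theorem 1 of that paper states that, if the HAC loss is $\mu$-strongly convex, then with probability at least $1-\eta$,

$$
\|\widehat\theta_{\rm HAC}-\theta^\star\|\le\frac1{\mu N}\Big[\sqrt{2V_N\log(2/\eta)}+\tfrac23M_N\log(2/\eta)\Big].\tag{1}
$$

Here $\theta^\star$ is the expert-supervised minimizer, and $V_N=\operatorname{tr}\Sigma$, where $\Sigma$ is the routing covariance of the summed gradient. The range $M_N$ is a largest gradient discrepancy multiplied by inverse propensities.

The bound has two weaknesses. The first is **weight explosion**. With that paper's propensity floor of $10^{-4}$ per stage, one wrong label can make $M_N$ about $10^8$ times its own discrepancy, and it inflates $V_N$ as well. The second is **confidence inflation**: $\log(2/\eta)$ multiplies the total variance, although a Gaussian vector pays this factor in only one direction. Reanalyzing the same estimator cannot repair the first weakness, since its error can exceed the achievable error by a factor of order $1/\eta$ (Proposition 1).

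We therefore let the learner withdraw the inverse-propensity corrections of a few examples while keeping their labels. Let $t\asymp\log(4/\eta)$, and let $G_i\le M_N$ be the largest *unweighted* gradient discrepancy of example $i$. One consequence of our main theorem is

$$
\|\widehat\theta-\theta^\star\|\le\frac C{\mu N}\min\Big\{\sqrt{V_N}+\sqrt{t\|\Sigma\|}+t\max_iG_i,\ \ \sum_iG_i\Big\}.\tag{2}
$$

This is never worse than (1) beyond a universal factor, and it stays bounded however small the propensities are.

We make three contributions. (i) We prove a parameter-gap bound for T-HAC that implies (2) and holds for any number of stages (Theorem 1). (ii) We identify the minimax gap for each routing design, and show that T-HAC attains it without knowing how accurate any annotator is (Theorem 2). (iii) We extend the lower bound to adaptive policies under a cost budget (Theorem 3).

## 2 PROBLEM SETTINGS AND ASSUMPTION

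**Annotation hierarchy.** Each of $N$ fixed examples has stages $0,\dots,K$. Stage $0$ is the machine and stage $K$ is the expert. Let $\ell_{ij}:\mathbb R^d\to\mathbb R$ be the continuously differentiable loss of example $i$ under the label retained after stage $j$, including any rollback. The potential annotations and routing scores are fixed.

**Routing.** Example $i$ reaches a random depth $T_i$. The depths are independent, with

$$
\Pr(T_i\ge j)=P_{ij},\qquad 1=P_{i0}\ge\dots\ge P_{iK}>P_{i,K+1}=0 .
$$

We call $P$ the *design*. The learner observes $\ell_{ij}$ and $P_{ij}$ for $j\le T_i$. The HAC loss is

$$
\mathcal L^{\rm HAC}=\frac1N\sum_i\widehat\ell_i^{(T_i)},\qquad
\widehat\ell_i^{(m)}=\ell_{i0}+\sum_{j=1}^m\frac{\ell_{ij}-\ell_{i,j-1}}{P_{ij}} .
$$

Its expectation is the expert loss $\mathcal L=N^{-1}\sum_i\ell_{iK}$. HAC and its rollback version HAC-R have $K=2$, $P_{i1}=p_i$ and $P_{i2}=p_iq_i$, where $p_i$ and $q_i$ are the review and escalation propensities.

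We keep the hypothesis of (1), read as holding for every possible routing outcome.

**Assumption 1.** *Almost surely, $\mathcal L^{\rm HAC}$ is $\mu$-strongly convex.*

Then $\mathcal L$ is also $\mu$-strongly convex, and $\theta^\star$ denotes its minimizer. We call an instance *label-affine* if $\mathcal L$ is $\mu$-strongly convex and every $\ell_{ij}-\ell_{iK}$ is affine. Such instances satisfy Assumption 1 under every design. They include ridge regression and ridge-regularized cross-entropy with a linear head.

**Discrepancies and notation.** Put

$$
D_{ij}=\nabla\ell_{ij}(\theta^\star)-\nabla\ell_{iK}(\theta^\star),\qquad G_i=\max_j\|D_{ij}\| .
$$

Fix $\eta\in(0,1)$, and let $t$ be the least even integer with $t\ge\log(4/\eta)$. Norms are Euclidean or operator norms, and $\|\xi\|_{L_t}=(\mathbb E\|\xi\|^t)^{1/t}$. The $\epsilon_i$ are independent uniform signs. The letters $c,C$ denote positive universal constants, which in particular do not depend on $d$ or $K$.

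## 3 TRIMMED HIERARCHICAL ACTIVE CORRECTION

### 3.1 ESTIMATOR

The HAC loss of an example is the ordinary loss of its final label plus a correction,

$$
h_i=\widehat\ell_i^{(T_i)}-\ell_{i,T_i}=\sum_{j=1}^{T_i}\Big(\frac1{P_{ij}}-1\Big)(\ell_{ij}-\ell_{i,j-1}).
$$

Set $k=63t$ and $\mathcal W=\{w\in[0,1]^N:\sum_i(1-w_i)\le k\}$. Define

$$
L_w=\sum_i(\ell_{i,T_i}+w_ih_i),\qquad
F(\theta,w)=\|\nabla L_w(\theta)\|+\sqrt{k\,\Big\|\sum_iw_i\nabla h_i(\theta)\nabla h_i(\theta)^\top\Big\|}.
$$

T-HAC returns the component $\widehat\theta$ of a minimizer of $F$ over $\mathbb R^d\times\mathcal W$. Its only tuning input is $\eta$.

The first term of $F$ measures stationarity. The second bounds how far further trimming could move the gradient. Together they control distances between parameters.

**Lemma 1 (Comparison).** *Under Assumption 1, almost surely, for all $\theta,\theta'\in\mathbb R^d$ and $w,w'\in\mathcal W$,*

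$$
\mu N\|\theta-\theta'\|\le F(\theta,w)+F(\theta',w').
$$

In particular $F$ is coercive in $\theta$, so its minimum is attained. All proofs are in Appendix A.

### 3.2 COMPUTATION

On label-affine instances, $\nabla h_i$ does not depend on $\theta$. T-HAC then solves one semidefinite program, $\min_{w\in\mathcal W}\|\sum_iw_i\nabla h_i\nabla h_i^\top\|$, and minimizes the strongly convex loss $L_w$. For general losses we make no claim of efficient computation.

## 4 DOWNSTREAM LEARNING GUARANTEES

**Boosted propensities.** Let $\mathcal T=\{\tau\in[0,\infty)^N:\sum_i\tau_i\le t\}$. For $\tau\in\mathcal T$, define

$$
P^\tau_{ij}=\frac{P_{ij}+\tau_i}{1+\tau_i},\qquad
\omega_{ij}(\tau)=\frac1{P^\tau_{i,j+1}}-\frac1{P^\tau_{ij}},\qquad
\Sigma(\tau)=\sum_i\sum_{j<K}\omega_{ij}(\tau)D_{ij}D_{ij}^\top .
$$

The design $P^\tau$ forces example $i$ through to the expert with probability $\tau_i/(1+\tau_i)$, and otherwise follows $P$. It adds at most $t$ expert queries in expectation. These queries appear only in the bound and are never made.

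Write $\Sigma=\Sigma(0)$ and $V_N=\operatorname{tr}\Sigma$. For $K=2$ the weights $\omega_{ij}(0)$ are $(1-p_i)/p_i$ and $(1-q_i)/(p_iq_i)$, so this is the $V_N$ of (1).

**Theorem 1 (Parameter gap of T-HAC).** *Under Assumption 1, with probability at least $1-\eta$,*

$$
\|\widehat\theta-\theta^\star\|\le\frac C{\mu N}\left[\min_{\tau\in\mathcal T}\Big(\sqrt{\operatorname{tr}\Sigma(\tau)}+\sqrt{t\|\Sigma(\tau)\|}\Big)+\Big\|\sum_i\epsilon_iD_{i,T_i}\Big\|_{L_t}\right].\tag{3}
$$

The last term measures the errors left in the final labels. It contains no inverse propensity.

**Corollary 1 (Comparison with HAC).** *Under Assumption 1, (2) holds with probability at least $1-\eta$. If every conditional propensity $P_{ij}/P_{i,j-1}$, $1\le j\le K$, lies in $(0,\frac12]\cup\{1\}$, the term $t\max_iG_i$ can be omitted.*

**Optimality for each design.** An *envelope* is an array $a$ with $a_{i0}\ge\dots\ge a_{iK}=0$. An instance *obeys* $a$ if $\|D_{ij}\|\le a_{ij}$ for all $i,j$. Only the bounds are ordered, so a reviewer may still be wrong where the machine is right. Define

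$$
V_a(\tau)=\sum_i\sum_{j<K}\omega_{ij}(\tau)a_{ij}^2,\qquad S=\sum_i\epsilon_ia_{i,T_i},\qquad
\mathcal R(P,a)=\min_{\tau\in\mathcal T}\sqrt{tV_a(\tau)}+\|S\|_{L_t}.
$$

Let $a_*$ be the largest value that $\max_ia_{i,T_i}$ takes with positive probability.

**Theorem 2 (Minimax parameter gap).** *Fix any design $P$, envelope $a$ and $\eta\in(0,1)$.*

1. *On every instance that obeys $a$ and satisfies Assumption 1, T-HAC has error at most $C\mathcal R(P,a)/(\mu N)$ with probability at least $1-\eta$.*
2. *Let $\widetilde\theta$ be any estimator, possibly randomized and given $P$, $a$ and $\mu$. On some one-dimensional label-affine instance obeying $a$,*
$$
\Pr\Big(|\widetilde\theta-\theta^\star|\ge\frac{c\,\mathcal R(P,a)-a_*}{\mu N}\Big)\ge c\eta .
$$
*If $\Pr(\max_ia_{i,T_i}=a_*)\ge\eta$, the term $a_*$ can be deleted.*

The last condition is mild. When all $a_{i0}$ are equal, it holds as soon as the probability that some example goes unreviewed is at least $\eta$.

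**Optimality under a budget.** Suppose stage $j\ge1$ costs $c_j>0$. An *adaptive policy* repeatedly chooses an example and advances it by one stage, using everything observed so far. It then stops and outputs an estimate.

**Theorem 3 (Comparison with adaptive policies).** *Fix an envelope $a$ and a budget $B>0$. Suppose that, on every one-dimensional label-affine instance obeying $a$, an adaptive policy has expected cost at most $B$ and errs by more than $r$ with probability less than $c\eta$. Then some independent design $P$ satisfies*

$$
\sum_i\sum_{j=1}^Kc_jP_{ij}\le2B,\qquad \mathcal R(P,a)\le C\mu Nr .
$$

*Under this design, T-HAC has error at most $Cr$ with probability at least $1-\eta$ on every instance, of any dimension, that obeys $a$ and satisfies Assumption 1.*

The choice of design uses the envelope. The estimator does not.

## 5 DISCUSSION

**What is the rate under uniform routing?** Take $K=2$, $a_{i0}=a_M\ge a_{i1}=a_H$, $P_{i1}=n_h/N\le\frac12$ and $P_{i2}=n_e/N$. The function $V_a$ is convex, symmetric and nonincreasing, so $\tau_i=t/N$ is optimal. Also $\|S\|_{L_t}\le a_M\min\{N,\sqrt{tN}\}$. Substitution gives

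$$
\frac{\mathcal R(P,a)}{\mu N}\asymp\frac1\mu\left(a_M\sqrt{\frac t{n_h+t}}+a_H\sqrt{\frac t{n_e+t}}\right).
$$

Thus the $n_h$ reviews average out the machine's errors, and the $n_e$ expert queries need only average out the reviewers' errors.

**Is trimming needed?** The HAC minimizer itself does not satisfy Theorem 1.

**Proposition 1 (Cost of not trimming).** *For $\eta\le\frac14$ and $1\le m\le N$, there are a design with $K=2$ and a label-affine instance on which HAC has error at least $m/(4\eta\mu N)$ with probability greater than $\eta$. On the same instance, T-HAC has error at most $Cm/(\mu N)$ with probability at least $1-\eta$.*

**Would convexity of the individual losses suffice?** The HAC loss has negative coefficients, so strong convexity of each $\ell_{ij}$ does not imply Assumption 1. No estimator achieves our bound under that alternative hypothesis.

**Proposition 2 (Role of Assumption 1).** *Let $K=2$, $p_i=1$, $q_i=1/20$ and $d=N$. There is a family of instances with three labels in which every $\ell_{ij}$ is infinitely differentiable and $1$-strongly convex, and $G_i=8$ for all $i$. Every estimator has error at least $1/2$, with probability $1-o(1)$ as $N\to\infty$, on some member of the family.*

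On this family the right sides of (1) and (3), with $\mu=1$ and fixed $\eta$, are $O(N^{-1/2})$.

## 6 RELATED WORK

**Learning from hybrid annotation.** The corrected loss comes from Zrnic & Candès (2024). Lin et al. (2025) bound its parameter gap for one correction stage. Anonymous (2026) introduces the hierarchy, rollback and multi-stage loss used here, and proves (1). Other recent work treats multiwave sampling (Kluger & Bates, 2026), routing among several predictors (Brawand et al., 2026) and sequential mean estimation (Sfyraki & Wang, 2026). Ham et al. (2026) give first-order optimal costs for hypothesis testing with human escalation. To our knowledge, the finite-sample minimax parameter gap under an arbitrary hierarchical design has not been determined before.

**Minimax estimation with unequal propensities.** The closest precedent for Theorem 2 is Ma et al. (2021). They prove that a version of the Switch estimator of Wang et al. (2017) is minimax rate-optimal for every known behavior policy in a bandit with bounded rewards. Their result concerns a scalar, one sampling stage and mean squared error. Our use of a convex program to locate the hard instances follows theirs in spirit. Aronow & Lopatto (2026) solve the finite-population problem with known unit-specific bounds exactly, among unbiased estimators. Theorem 2 covers all estimators, high confidence, nested stages and vector M-estimation, and T-HAC does not know the envelope. Denominators of the form $P+\tau$ are familiar from implicit exploration (Neu, 2015). Encoding nested observations by one uniform variable is standard in monotone sampling (Cohen, 2014).

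**Heavy-tailed estimation.** The trace-plus-operator-norm rate for i.i.d. means is due to Lugosi & Mendelson (2019). Hsu & Sabato (2016) treat strongly convex losses by sample splitting, and Diakonikolas et al. (2019) filter gradients spectrally. Our Lemma 2 is a variant of known stability results. It combines the truncation of Lugosi & Mendelson (2021), the Gaussian rounding of Depersin & Lecué (2022) and the minimax argument of Diakonikolas et al. (2020). The steps specific to HAC are Lemma 1, which preserves convexity despite negative coefficients, and Lemma 3, which replaces the true covariance by the possibly much smaller $\Sigma(\tau)$.

## 7 CONCLUSIONS

Trimming corrections of total weight $O(\log(4/\eta))$ makes hierarchical active correction minimax optimal for each design, in the sense of Theorem 2, at no extra annotation cost. The optimality is over envelope classes, up to constant factors in the error and in the failure probability. The constants are not optimized: the proof gives $C=2000$ in (3), so (1) can be numerically smaller when propensities are moderate. Efficient computation beyond label-affine losses and an empirical evaluation remain open.

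## A THEORETICAL PROOFS

### A.1 STANDARD INEQUALITIES

**(F1)** Let $\Xi=\sup_f\sum_if_i(\xi_i)$, where the $\xi_i$ are independent, the class is countable, $\mathbb Ef_i(\xi_i)=0$, $|f_i|\le b$ and $\sum_i\mathbb Ef_i(\xi_i)^2\le\sigma^2$. Theorem 1.1(c) of Klein & Rio (2005) gives $\Pr(\Xi\ge\mathbb E\Xi+x)\le\exp(-x^2/(2\sigma^2+4b\mathbb E\Xi+3bx))$. Hence, for $s>0$,

$$
\Pr\big(\Xi>2\mathbb E\Xi+\sigma\sqrt{2s}+4bs\big)\le e^{-s}.
$$

Our classes are indexed continuously by the unit ball, so a countable dense subset suffices.

**(F2)** (Symmetrization and contraction.) For independent vectors, $\|\sum_i(\xi_i-\mathbb E\xi_i)\|_{L_t}\le2\|\sum_i\epsilon_i\xi_i\|_{L_t}$. If $f$ is $\lambda$-Lipschitz and $f(0)=0$, then

$$
\mathbb E\sup_{\|v\|\le1}\sum_i\big[f(\langle\xi_i,v\rangle)-\mathbb Ef(\langle\xi_i,v\rangle)\big]\le2\lambda\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\| .
$$

**(F3)** (Lévy and Kahane.) For independent symmetric real $\xi_i$ and constants $|\alpha_i|\le1$, both $\Pr(\max_n|\sum_{i\le n}\xi_i|>r)$ and $\Pr(|\sum_i\alpha_i\xi_i|>r)$ are at most $2\Pr(|\sum_i\xi_i|>r)$. The same holds with $\ge r$ throughout.

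**(F4)** (Hardy.) $\int_0^1\big(\int_u^1f(s)\,ds/s\big)^2du\le4\int_0^1f^2$.

For (F2) and (F3), see Ledoux & Talagrand (1991, Chapters 2, 4 and 6).

### A.2 PROOF OF LEMMA 1

Call a depth $m$ *attainable* for example $i$ if $\Pr(T_i=m)>0$. For such $m$ and an independent copy $T_i'$ of $T_i$, telescoping gives

$$
\ell_{im}=\mathbb E\,\widehat\ell_i^{(\min\{T_i',m\})} .
$$

Every depth on the right is attainable. For $w_i\in[0,1]$, the function

$$
\ell_{i,T_i}+w_ih_i=(1-w_i)\ell_{i,T_i}+w_i\widehat\ell_i^{(T_i)}
$$

is therefore a mixture of the $\widehat\ell_i^{(m)}$ at attainable depths. By independence, every vector of attainable depths has positive probability. Taking the product of these mixtures expresses $L_w/N$ as an average of possible HAC losses. So $L_w$ is $\mu N$-strongly convex for every $w\in[0,1]^N$.

Let $ww'$ be the coordinatewise product. For a unit vector $v$, Cauchy–Schwarz gives

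$$
\Big|\sum_iw_i(1-w_i')\langle\nabla h_i(\theta),v\rangle\Big|^2\le k\sum_iw_i\langle\nabla h_i(\theta),v\rangle^2 .
$$

Hence $\|\nabla L_{ww'}(\theta)\|\le F(\theta,w)$. Symmetrically, $\|\nabla L_{ww'}(\theta')\|\le F(\theta',w')$. Strong convexity of $L_{ww'}$ gives the claim. ∎

### A.3 PROOF OF THEOREM 1

By Lemma 1, it suffices to find $w^\circ\in\mathcal W$ with $F(\theta^\star,w^\circ)$ small. We use two lemmas.

**Lemma 2 (Stable weights).** *Let $\xi_1,\dots,\xi_N$ be independent, finitely valued vectors. Put $\Gamma=\sum_i\mathbb E\xi_i\xi_i^\top$, and let $R\ge\sqrt{\operatorname{tr}\Gamma}+\sqrt{t\|\Gamma\|}$. With probability at least $1-2e^{-t}$, some $w\in[0,1]^N$ satisfies*

$$
\sum_i(1-w_i)\le60t,\qquad\Big\|\sum_iw_i\xi_i\xi_i^\top\Big\|\le\frac{60R^2}t,\qquad\Big\|\sum_i(w_i\xi_i-\mathbb E\xi_i)\Big\|\le89R .
$$

*Proof.* The case $R=0$ is trivial. Otherwise rescale so that $R=t$. Then $\|\Gamma\|\le t$ and $\mathbb E\|\sum_i\epsilon_i\xi_i\|\le t$.

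Let $\phi$ clip to $[-1,1]$. Then $\phi$ is $1$-Lipschitz, $\phi^2$ is $2$-Lipschitz, and $|x-\phi(x)|\le x^2/4$. Apply (F1) and (F2) with $s=\sigma^2=t$, first to $\phi^2$ (where $b=1$ and $\mathbb E\Xi\le4t$) and then to $\phi$ (where $b=2$ and $\mathbb E\Xi\le2t$). Each deviation is at most $(12+\sqrt2)t$. So with probability at least $1-2e^{-t}$, for all $\|v\|\le1$,

$$
\sum_i\min\{\langle\xi_i,v\rangle^2,1\}\le15t,\qquad
\sum_i\phi(\langle\xi_i,v\rangle)\le\sum_i\mathbb E\langle\xi_i,v\rangle+14t .\tag{4}
$$

Work on this event. For arbitrary $v$, the first sum is at most $15t(1+\|v\|^2)$. Let $M\succeq0$ have trace one, and average over $v\sim\mathcal N(0,M)$. For a standard normal $g$ and $z\ge0$,

$$
\mathbb E\min\{zg^2,1\}\ge\min\{z,1\}\,\mathbb E\min\{g^2,1\}\ge\tfrac12\min\{z,1\},
$$

because $\mathbb E\min\{g^2,1\}=1-\sqrt{2/(\pi e)}$. Therefore $\sum_i\min\{\xi_i^\top M\xi_i,1\}\le60t$.

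For this $M$, the weights $w_i=\mathbf 1\{\xi_i^\top M\xi_i\le1\}$ satisfy $\sum_i(1-w_i)\le60t$ and $\sum_iw_i\xi_i^\top M\xi_i\le60t$. The last expression is bilinear in $(w,M)$, and both variables range over compact convex sets. By the minimax theorem, one $w\in[0,1]^N$ works for all $M$. This proves the first two claims.

For a unit vector $v$, put $x_i=\langle\xi_i,v\rangle$. By (4),

$$
\sum_iw_ix_i\le\sum_i\phi(x_i)+\frac14\sum_iw_ix_i^2+\sum_i(1-w_i)\le\sum_i\mathbb Ex_i+(14+15+60)t .
$$

Taking the supremum over $v$ proves the third claim. ∎

Realize the depths through independent uniform variables $U_i$ on $(0,1)$, with $T_i=j$ when $U_i\in(P_{i,j+1},P_{ij}]$. Let $D_i(u)=D_{ij}$ on that interval. This function vanishes near zero. Put $A_i=D_{i,T_i}$ and $Z_i=\nabla h_i(\theta^\star)$. Summation by parts gives

$$
Z_i=\sum_{j<T_i}\omega_{ij}(0)(D_{i,T_i}-D_{ij})=\Big(\frac1{U_i}-1\Big)D_i(U_i)-\int_{U_i}^1\frac{D_i(u)}{u^2}\,du .\tag{5}
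$$

**Lemma 3 (Discarding the deepest draws).** *For $\tau\in\mathcal T$, let $\xi_i=Z_i\mathbf 1\{U_i>\tau_i\}$. Then*

$$
\sum_i\mathbb E\xi_i\xi_i^\top\preceq36\,\Sigma(\tau),\qquad\Big\|\sum_i\mathbb E(Z_i-\xi_i)\Big\|\le4\sqrt{t\|\Sigma(\tau)\|}.
$$

*Proof.* Fix a unit vector $v$, and define

$$
d_i(u)=\langle D_i(u),v\rangle,\qquad\rho_i(u)=\frac{1+\tau_i}{(u+\tau_i)^2},\qquad I_i=\int_0^1\rho_id_i^2 .
$$

The integral of $\rho_i$ over $(P_{i,j+1},P_{ij}]$ is $\omega_{ij}(\tau)$. Hence $\sum_iI_i=v^\top\Sigma(\tau)v$.

Let $f(u)=d_i(u)\mathbf 1\{u>\tau_i\}/u$. When $U_i=u>\tau_i$, (5) reads $\langle Z_i,v\rangle=(1-u)f(u)-\int_u^1f(s)\,ds/s$. By (F4), $\mathbb E\langle\xi_i,v\rangle^2\le9\int_0^1f^2$. This is at most $36I_i$, since $u^{-2}\le4\rho_i(u)$ for $u>\tau_i$. Summing proves the first claim.

For the second claim, indices with $\tau_i=0$ contribute nothing. If $\tau_i>0$, integrate (5) over $U_i\le\min\{\tau_i,1\}$ and exchange the integrals. The terms $d_i(u)/u$ cancel, leaving

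$$
\mathbb E\langle Z_i-\xi_i,v\rangle=-\int_0^1\kappa_id_i,\qquad
\kappa_i(u)=\begin{cases}1,&u\le\tau_i,\\ \tau_i/u^2,&u>\tau_i.\end{cases}
$$

In both cases $\kappa_i\le4\tau_i\rho_i$. Also $\int_0^1\rho_i=1/\tau_i$. By Cauchy–Schwarz, the integral is at most $4\sqrt{\tau_iI_i}$ in absolute value. Finally, $\sum_i\sqrt{\tau_iI_i}\le\sqrt{t\,v^\top\Sigma(\tau)v}$. ∎

*Proof of Theorem 1.* Let $\tau$ attain the minimum in (3). It is deterministic. Call the minimum value $R_\tau$, and put $\Lambda=\|\sum_i\epsilon_iA_i\|_{L_t}$. Take $\xi_i$ from Lemma 3. With probability at least $1-4e^{-t}\ge1-\eta$, the following three statements hold.

- Lemma 2 supplies weights $w$ for the $\xi_i$, with $R=6R_\tau$.
- At most $3t$ indices have $U_i\le\tau_i$. The count has mean at most $t$, so Chernoff's bound gives failure probability at most $e^{(e-1)t-3t}\le e^{-t}$.
- $\|\sum_i(A_i-\mathbb EA_i)\|\le2e\Lambda$. This follows from (F2) and Markov's inequality for the $t$-th moment.

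Set $w_i^\circ=w_i\mathbf 1\{U_i>\tau_i\}$. Then $w^\circ\in\mathcal W$. Unbiasedness gives $\mathbb E(A_i+Z_i)=0$, and $\nabla\mathcal L(\theta^\star)=0$. Hence

$$
\nabla L_{w^\circ}(\theta^\star)=\sum_i(A_i+w_i\xi_i)=\sum_i(A_i-\mathbb EA_i)+\sum_i(w_i\xi_i-\mathbb E\xi_i)-\sum_i\mathbb E(Z_i-\xi_i).
$$

Its norm is at most $2e\Lambda+538R_\tau$. The second term of $F(\theta^\star,w^\circ)$ is at most $6\sqrt{63\cdot60}\,R_\tau\le369R_\tau$. Lemma 1 and the definition of $\widehat\theta$ now give

$$
\mu N\|\widehat\theta-\theta^\star\|\le2F(\theta^\star,w^\circ)\le2000(R_\tau+\Lambda).\qquad∎
$$

### A.4 PROOF OF COROLLARY 1

For $j<K$ we have $\Pr(T_i=j)\le\omega_{ij}(0)$, so $\sum_i\mathbb EA_iA_i^\top\preceq\Sigma$. Apply (F1) to $\|\sum_i\epsilon_iA_i\|$ and integrate the tail. This gives

$$
\Lambda\le C\big(\sqrt{V_N}+\sqrt{t\|\Sigma\|}+t\max_iG_i\big).
$$

Choosing $\tau=0$ in (3) proves the first bound in (2).

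For the second bound, we may assume $\sum_iG_i>0$. Choose $\tau_i=tG_i/\sum_lG_l$. When $\tau_i>0$ we have $\sum_j\omega_{ij}(\tau)\le1/\tau_i$, so $t\operatorname{tr}\Sigma(\tau)\le(\sum_iG_i)^2$. Also $\Lambda\le\sum_iG_i$.

Under the condition on conditional propensities, every attainable depth $j<K$ has $\omega_{ij}(0)\ge1$. Then $\sum_iA_iA_i^\top\preceq\Sigma$ almost surely. By Jensen's inequality, $\Lambda\le\sqrt{\pi/2}\,\|\sum_ig_iA_i\|_{L_t}$ for independent standard normals $g_i$. Gaussian concentration, conditionally on the depths, bounds this by $C(\sqrt{V_N}+\sqrt{t\|\Sigma\|})$. ∎

### A.5 PROOF OF THEOREM 2

**Upper bound.** We have $\|\Sigma(\tau)\|\le\operatorname{tr}\Sigma(\tau)\le V_a(\tau)$. Since $t$ is even, $\mathbb E_\epsilon\|\sum_i\epsilon_iA_i\|^t$ expands into products of inner products with nonnegative coefficients. Bounding each $|\langle A_i,A_l\rangle|$ by $a_{i,T_i}a_{l,T_l}$ shows that $\Lambda\le\|S\|_{L_t}$. Theorem 1 now gives part 1.

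**Hard instances.** Round each positive $a_{ij}$ down to an integer power of two, keep the zeros, and call the result $\tilde a_{ij}$. For $j\ge1$, put $b_{ij}=\tilde a_{i,j-1}-\tilde a_{ij}$. Distinct rounded values differ by a factor of at least two, so

$$
\tilde a_{i,j-1}^2-\tilde a_{ij}^2\le3b_{ij}^2\quad(j\ge1),\qquad\max_{l>j}b_{il}\ge a_{ij}/4\quad(j<K).\tag{6}
$$

For signs $s_{ij}\in\{\pm1\}$, define

$$
\ell_{ij}(\theta)=\frac\mu2\theta^2-\theta\sum_{l=1}^jb_{il}s_{il}.
$$

These instances are label-affine, use finitely many labels, and obey $a$. Writing $\nu=(i,j)$ and $i(\nu)=i$, we have $\mu N\theta^\star=\sum_\nu b_\nu s_\nu$. We let a query of stage $\nu$ reveal $s_\nu$, which determines its loss from the earlier stages.

For a set $\mathcal E$ of such pairs, with numbers $b_\nu\ge0$ and $P_\nu>0$, define

$$
W=\min_{\tau\in\mathcal T}\sum_{\nu\in\mathcal E}\frac{b_\nu^2}{P_\nu+\tau_{i(\nu)}} .\tag{7}
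$$

**Lemma 4 (Duality).** *For any such numbers, some $x\in[0,1]^{\mathcal E}$ satisfies $\sum_\nu P_\nu x_\nu^2\le t$ and $\sum_\nu b_\nu x_\nu=\sqrt{tW}$.*

*Proof.* If $W=0$, take $x=0$. Otherwise let $\tau$ minimize (7). Put $y_\nu=b_\nu/(P_\nu+\tau_{i(\nu)})$ and $\gamma_i=\sum_{i(\nu)=i}y_\nu^2$. The derivative of the objective in $\tau_i$ is $-\gamma_i$. So $\sum_i\tau_i=t$, and $\tau$ is supported on the maximizers of $\gamma_i$. It follows that

$$
W=\sum_\nu b_\nu y_\nu=\sum_\nu P_\nu y_\nu^2+t\max_i\gamma_i .
$$

The vector $x=y\sqrt{t/W}$ has all the required properties. ∎

**Lemma 5 (Rarely queried stages).** *Suppose that, under independent uniform signs, an adaptive policy queries each $\nu\in\mathcal E$ with probability at most $P_\nu\le\frac12$. Then on some hard instance its output satisfies*

$$
\Pr\big(\mu N|\widetilde\theta-\theta^\star|\ge\sqrt{tW}/24\big)\ge e^{-t}/216 .
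$$

*Proof.* Take $x$ from Lemma 4, extended by zero outside $\mathcal E$. We may assume $g:=\sqrt{tW}>0$. Under $\Pr_0$ and $\Pr_\pm$, let the signs be independent with means $0$ and $\pm x_\nu/6$ respectively. Let $O$ be the set of queried pairs, and include the policy's random seed in its transcript.

Under $\Pr_0$, the sum $\sum_Ob_\nu x_\nu$ has mean at most $g/2$, and $\sum_Ox_\nu^2$ has mean at most $t$. The sum $\sum_Ox_\nu s_\nu$ is the final value of a martingale, so its second moment is at most $t$. By Markov's inequality, the event $\mathcal G$ on which

$$
\sum_Ob_\nu x_\nu\le\frac{3g}4,\qquad\sum_Ox_\nu^2\le9t,\qquad\Big|\sum_Ox_\nu s_\nu\Big|\le3\sqrt t
$$

has $\Pr_0$-probability at least $1-\frac23-\frac19-\frac19=\frac19$. We have $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. So on $\mathcal G$ the likelihood ratios of the transcript satisfy

$$
\frac{d\Pr_\pm}{d\Pr_0}=\prod_{\nu\in O}\Big(1\pm\frac{x_\nu s_\nu}6\Big)\ge e^{-\sqrt t/2-t/4}\ge e^{-t}.
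$$

Given the transcript, the unqueried signs keep their product prior. On $\mathcal G$, the hidden sum $H=\sum_{\nu\notin O}b_\nu s_\nu$ has conditional mean at least $g/24$ under $\Pr_+$, and at most $-g/24$ under $\Pr_-$.

A sign with mean $y$, where $|y|\le\frac16$, has kurtosis $(1+3y^2)/(1-y^2)\le3$. Hence the conditionally centered sum $\bar H$, with variance $\sigma^2>0$, satisfies $\mathbb E\bar H^4\le3\sigma^4$. Hölder's inequality gives $\mathbb E|\bar H|\ge\sigma/\sqrt3$, and Cauchy–Schwarz gives $\frac12\mathbb E|\bar H|\le\sigma\sqrt{\Pr(\pm\bar H>0)}$. So $H$ lies on each side of its conditional mean with probability at least $1/12$.

The policy's implied estimate of $H$ is $\mu N\widetilde\theta-\sum_Ob_\nu s_\nu$. If it is nonpositive, it errs by at least $g/24$ with conditional probability at least $1/12$ under $\Pr_+$. If it is positive, the same holds under $\Pr_-$. The two error probabilities thus sum to at least $e^{-t}/108$. Averaging over the worse prior yields a fixed instance. ∎

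**Lower bound.** Take $\mathcal E=\{(i,j):1\le j\le K,\ P_{ij}\le\frac12\}$.

*Step 1: we show $\mathcal R(P,a)\le5\sqrt{tW}+12\|S\|_{L_t}$.* Put $\sigma_i^2=\mathbb Ea_{i,T_i}^2$. Summation by parts gives

$$
V_a(\tau)\le4\sum_i\sum_{j=1}^K(\tilde a_{i,j-1}^2-\tilde a_{ij}^2)\frac{1-P_{ij}}{P_{ij}+\tau_i}
\le12\sum_{\nu\in\mathcal E}\frac{b_\nu^2}{P_\nu+\tau_{i(\nu)}}+8\sum_i\frac{\sigma_i^2}{1+\tau_i}.\tag{8}
$$

For pairs in $\mathcal E$ we used (6). For the others we used $P_{ij}+\tau_i\ge(1+\tau_i)/2$, together with $\sum_j(\tilde a_{i,j-1}^2-\tilde a_{ij}^2)(1-P_{ij})=\mathbb E\tilde a_{i,T_i}^2$.

Let $W'=\min_{\tau\in\mathcal T}\sum_i\sigma_i^2/(1+\tau_i)$. Evaluating (8) at the average of the two minimizers gives $\min_\tau V_a(\tau)\le24W+16W'$.

It remains to bound $W'$, by a classical estimate for Rademacher sums (cf. Montgomery-Smith, 1990). Lemma 4, with one pair per example and $P_\nu=1$, gives $x\in[0,1]^N$ with $\sum_ix_i^2\le t$ and $\sum_i\sigma_ix_i=\sqrt{tW'}$. The nonnegative product $\Pi=\prod_i(1+x_i\epsilon_i)$ has $\mathbb E\Pi=1$ and $\mathbb E\Pi^2\le e^t$. Interpolation gives $\|\Pi\|_{L_{t/(t-1)}}\le e$. Therefore

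$$
\sqrt{tW'}=\mathbb E\Big[\Pi\sum_i\epsilon_i\sigma_i\Big]\le e\Big\|\sum_i\epsilon_i\sigma_i\Big\|_{L_t}\le e\|S\|_{L_t}.
$$

The last inequality follows by expanding the even moments and using $\sigma_i^{2m}\le\mathbb Ea_{i,T_i}^{2m}$. Since $4e+1\le12$, Step 1 follows.

*Step 2: we replace the moment by a quantile.* Let $Q$ be the least $r\ge0$ with $\Pr(|S|>r)\le e^{-t}/2$. Then $\Pr(|S|\ge Q)\ge e^{-t}/2$. We use Hoffmann-Jørgensen's stopping argument.

By (F3), applied after reordering the summands, the partial sums of $S$ started from any fixed index move by more than $Q$ with probability at most $e^{-t}$. Restart whenever such a move occurs. Each move has size at most $Q+a_*$, so independence gives $\Pr(|S|>m(Q+a_*))\le e^{-mt}$ for all integers $m\ge0$. Minkowski's inequality yields

$$
\|S\|_{L_t}\le(Q+a_*)\sum_{m\ge0}e^{-m}\le2(Q+a_*).
$$

With Step 1, this gives

$$
\mathcal R(P,a)\le5\sqrt{tW}+24(Q+a_*).\tag{9}
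$$

*Step 3: error of order $Q$ is unavoidable.* Use uniform signs. Given the observations, $H=\sum_i\sum_{j>T_i}b_{ij}s_{ij}$ is symmetric. By (6), for each $i$ with $T_i<K$, it contains a coefficient at least $a_{i,T_i}/4$. Applying (F3) conditionally on the depths gives $\Pr(|H|\ge Q/4)\ge\frac12\Pr(|S|\ge Q)$. By symmetry, any estimate of $H$ errs by at least $Q/4$ with probability at least $e^{-t}/8$.

*Step 4: conclusion.* Independent routing is a special adaptive policy, so Lemma 5 applies. Together with Step 3, it gives a hard instance on which

$$
\mu N|\widetilde\theta-\theta^\star|\ge\max\{\sqrt{tW}/24,\ Q/4\}
$$

with probability at least $e^{-t}/216\ge\eta/(864e^2)$. By (9), this maximum is at least $c\mathcal R(P,a)-a_*$.

Finally, suppose $\Pr(\max_ia_{i,T_i}=a_*)\ge\eta$. Conditioning on the depths and using the symmetry of one sign gives $\Pr(|S|\ge a_*)\ge\eta/2>e^{-t}/2$. Hence $Q\ge a_*$, and $a_*$ is absorbed in (9). ∎

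### A.6 PROOF OF THEOREM 3

Run the policy on the hard instances with uniform signs. Let $P^0_{ij}$ be the probability that it queries $(i,j)$. These numbers are nonincreasing in $j$, and $\sum_{ij}c_jP^0_{ij}\le B$. Define

$$
P_{ij}=\begin{cases}1,&P^0_{ij}>\frac12,\\ \max\{P^0_{ij},\varepsilon\},&\text{otherwise.}\end{cases}
$$

At $\varepsilon=0$ the cost is strictly below $2B$. A sufficiently small $\varepsilon\in(0,\frac12)$ therefore gives a valid design of cost at most $2B$. Lemma 5 applies to the policy with $\mathcal E=\{\nu:P_\nu\le\frac12\}$. For $c\le1/(864e^2)$, it forces $\sqrt{tW}\le24\mu Nr$.

Let $\tau$ minimize (7). Pairs outside $\mathcal E$ have $P_{ij}=1$ and vanish in the middle expression of (8). Hence $V_a(\tau)\le12W$.

Let $\alpha_i$ be the envelope of example $i$ at its last stage with $P_{ij}=1$. Then $a_{i,T_i}\le\alpha_i$. The next stage, if there is one, has probability at most $\frac12$, so $V_a(\tau)\ge\sum_i\alpha_i^2/(1+2\tau_i)$. The inequalities of Khintchine and Cauchy–Schwarz give

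$$
\|S\|_{L_t}\le\sum_{\tau_i>1}\alpha_i+\Big(t\sum_{\tau_i\le1}\alpha_i^2\Big)^{1/2}\le2\sqrt{3tV_a(\tau)} .
$$

Thus $\mathcal R(P,a)\le C\sqrt{tW}\le C\mu Nr$. Part 1 of Theorem 2 finishes the proof. ∎

### A.7 PROOF OF PROPOSITION 1

Let every loss equal $\mu\theta^2/2$, except that $\ell_{i2}(\theta)=\mu\theta^2/2-\theta$ for $i\le m$. Give these $m$ examples $P_{i2}=2\eta/m$, and let $J$ count those that reach the expert. Then

$$
\mu N\theta^\star=m,\qquad\mu N\widehat\theta_{\rm HAC}=\frac{Jm}{2\eta}.
$$

We have $\Pr(J\ge1)\ge1-e^{-2\eta}>\eta$. On this event the two quantities differ by at least $m/(4\eta)$. Since $\sum_iG_i=m$, Corollary 1 gives the claim for T-HAC. ∎

### A.8 PROOF OF PROPOSITION 2

By the Gilbert–Varshamov bound, some $\mathcal C\subset\{\pm1\}^N$ has at least $e^{N/8}$ elements and pairwise Hamming distances at least $N/4$. For $s\in\mathcal C$, put

$$
\theta_s=s/\sqrt N,\qquad g_{is}=\theta_s-2\sqrt N\,s_i\mathbf e_i,
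$$

where $\mathbf e_i$ is the $i$-th basis vector. For the label $0$, and for each label $y=\pm1$ that occurs in coordinate $i$ of $\mathcal C$, define the convex functions

$$
f_{i,0}(\theta)=\max_{s\in\mathcal C}\langle g_{is}+8\theta_s,\theta-\theta_s\rangle,\qquad
f_{i,y}(\theta)=\max_{s\in\mathcal C:\,s_i=y}\langle g_{is},\theta-\theta_s\rangle .
$$

If $s\ne s'$ are at Hamming distance $h\ge N/4$, then

$$
\langle g_{is},\theta_{s'}-\theta_s\rangle=-\frac{2h}N+4\cdot\mathbf 1\{s_i\ne s_i'\},\qquad
\langle g_{is}+8\theta_s,\theta_{s'}-\theta_s\rangle\le-\frac{18h}N+4<0 .
$$

So near $\theta_{s'}$, the piece indexed by $s'$ is the unique maximizer in both $f_{i,0}$ and $f_{i,s_i'}$. Convolve each function with a smooth probability density of sufficiently small support around the origin. This preserves convexity and these gradients. Adding $\|\theta\|^2/2$ defines the loss of each label.

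In instance $s$, the machine and human labels are all $0$, and the expert label of example $i$ is $s_i$. Since $\sum_i(\theta_s+g_{is})=0$, we have $\theta^\star=\theta_s$. Also $D_{i0}=D_{i1}=8\theta_s$, so $G_i=8$.

Draw $s$ uniformly from $\mathcal C$. With probability $1-o(1)$, at most $N/10$ examples reach the expert. Given such a set of examples and its random seed, an estimator has at most $2^{N/10}$ possible outputs. The points $\theta_s$ are at least $1$ apart, so each output is at distance less than $1/2$ from at most one of them. The error is therefore below $1/2$ with probability at most $2^{N/10}e^{-N/8}+o(1)=o(1)$. Averaging over $s$ gives a fixed instance. ∎
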